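# Single-Machine Scheduling with Precedence Constraints of Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

We study the minimization of total weighted completion time on one machine when the precedence constraints have bounded dimension. Dimension two can be solved exactly. For dimension $k$, with a realizer given, the best known performance guarantee is $2-2/k$. We show that for every fixed $k\ge3$ this guarantee can be lowered by a positive constant, which our proof does not make explicit. We also show that the integrality gap of the Chudak–Hochbaum relaxation in dimension $k$ is $2-(2+o(1))/k$ as $k\to\infty$. For three-dimensional orders with a given realizer, we lower the guarantee from $4/3$ to $40/33<1.213$. For three-dimensional orders given without a realizer, we obtain the guarantee $1.46$ in expected polynomial time.

*Key words:* scheduling; approximation algorithm; partial order; dimension; integrality gap; separator

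**1. Introduction.** In the problem $1|\text{prec}|\sum w_jC_j$, one machine has to process a set $N$ of $n$ jobs. Job $j$ has processing time $p_j>0$ and weight $w_j\ge0$. A partial order $\preceq$ on $N$ is given, and a schedule is a linear extension of it. The aim is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. The problem is strongly NP-hard (Lawler [16]). Several 2-approximation algorithms are known [7, 8, 10, 18], and Bansal and Khot [5] showed that this factor is optimal under a variant of the unique games conjecture.

Better results exist for orders of small dimension. A *$k$-realizer* is a family of $k$ linear extensions whose intersection is $\preceq$, and the *dimension* is the least $k$ for which one exists. Kolliopoulos and Steiner [14], building on Woeginger [24], obtained the guarantee $(1+\sqrt5)/2+\varepsilon$ in dimension two. Correa and Schulz [9, Theorem 3.5] improved it to $3/2$. Ambühl and Mastrolilli [2] then proved a conjecture from [9], which made dimension two solvable in polynomial time.

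Ambühl, Mastrolilli, and Svensson [4] gave a $(2-2/k)$-approximation algorithm for instances that come with a $k$-realizer, and Ambühl et al. [3] extended it to fractional dimension. Stronger results are known for other classes, such as the approximation scheme of Sitters [23] for interval orders. To our knowledge, however, the bound $2-2/k$ has not been improved for any $k\ge3$. The need for a realizer is a real restriction, because recognizing three-dimensional orders is NP-complete (Yannakakis [25]). We know of no earlier guarantee bounded away from 2 for three-dimensional orders given without one.

We collect the necessary tools in §2. In §3.1, we prove a structural result that lets us improve on the linear extensions of a realizer when few pairs of jobs are comparable. In §3.2, we derive a $(2-2/k-c_k)$-approximation algorithm for every fixed $k\ge3$, given a $k$-realizer. The constant $c_k>0$ comes from a compactness argument. This guarantee holds relative to a linear program, and §3.3 shows that any such guarantee must have $c_k=o(1/k)$. In §4, we obtain larger gains in dimension three by using separators. The guarantee is $40/33$ with a realizer (§4.2) and $1.46$ without one (§4.3). The last algorithm is randomized, but only its running time bound is in expectation. The polynomials bounding the running times in §4 have very large degree.

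**2. Definitions and preliminaries.** For $S\subseteq N$, let $p(S)$ and $w(S)$ be its total processing time and weight. Put $\mu:=p+w$ and $\rho(S):=w(S)/p(S)$. A set is *initial* if it contains all predecessors of its members. We write ${\uparrow}u:=\{v:u\preceq v\}$. The *components* of an order are those of its comparability graph.

The relaxation [CH-LP] of Chudak and Hochbaum [8] has a variable $\delta_{uv}\in[0,1]$ for all distinct jobs $u,v$. It minimizes $\sum_jp_jw_j+\sum_{u\ne v}p_uw_v\delta_{uv}$ subject to
$$\delta_{uv}+\delta_{vu}=1,\qquad \delta_{uv}=1\ \ (u\prec v),\qquad \delta_{uz}\ge\delta_{vz}\ \ (u\prec v,\ z\ne u,v).$$
We identify a schedule with the 0/1 solution in which $\delta_{uv}=1$ means that $u$ comes before $v$. The optimal values of the relaxation and of the scheduling problem are denoted by LP and OPT.

THEOREM 2.1 (AMBÜHL AND MASTROLILLI [2]). *Every integer feasible solution of* [CH-LP] *can be converted in polynomial time into a schedule of no greater cost.*

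A *Sidney decomposition* [21] is obtained by repeatedly removing a nonempty initial set of maximum ratio $\rho$. It can be computed in polynomial time [16, 18]. Its blocks $S_1,S_2,\dots$ have nonincreasing ratios, and $w(I)\le\rho(S_a)p(I)$ whenever $I$ is initial in $S_a$.

By [9, Theorem 3.1], both OPT and LP equal the sum of their values on the blocks plus $\sum_{a<b}p(S_a)w(S_b)$. It therefore suffices to prove our guarantees for one block of positive weight. After scaling, such an instance is *normalized*: $p(N)=w(N)=1$, and $w(I)\le p(I)$ for every initial set $I$. By considering level sets, we get
$$\sum_jw_jf(j)\le\sum_jp_jf(j)\quad\text{for every order-reversing } f:N\to\mathbb R. \tag{1}$$
Normalized instances satisfy $\mathrm{OPT}\ge\mathrm{LP}\ge1/2$ [9, Lemma 3.2].

If $p(N)=w(N)=1$, the cost of $\delta$ is $1-g(\delta)$, where $g(\delta):=\sum_{u\ne v}w_up_v\delta_{uv}$. We call $g(\delta)$ the *saving*. If jobs $i$ and $j$ are drawn independently according to $p$ and $w$, then the saving of a schedule is the probability that $j$ comes strictly before $i$.

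Feasible solutions can be combined entry by entry. Suppose that a function $F$ of one or two arguments has values in $[0,1]$, is nondecreasing, and satisfies $F(\mathbf 1)=1$ and $F(\mathbf 1-x)=1-F(x)$. Then applying $F$ entrywise preserves all three types of constraints. For example, let $\delta$ be feasible and half-integral, and let $L$ be a schedule. Replacing each entry $1/2$ of $\delta$ by the corresponding entry of $L$ gives an integer feasible solution $\delta\circ L$.

The next lemma is the rounding of [4], which rests on an idea of Hochbaum [12]. Let $g_1$ and $g_{1/2}$ be the sums of $w_up_v$ over the pairs with $\delta_{uv}=1$ and $\delta_{uv}=1/2$, respectively. Thus $g(\delta)=g_1+g_{1/2}/2$.

LEMMA 2.1. *Given a $k$-realizer and a half-integral feasible solution $\delta$ of a normalized instance, one can find in polynomial time a schedule with saving at least $g_1+g_{1/2}/k$.*

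PROOF. If $\delta_{uv}=1/2$, then $u$ and $v$ are incomparable, so some member $L_a$ of the realizer puts $u$ first. The solutions $\delta\circ L_1,\dots,\delta\circ L_k$ thus have average saving at least $g_1+g_{1/2}/k$. Apply Theorem 2.1 to the best of them. □

We also need a version of strong persistency for vertex covers (Hammer et al. [11]).

LEMMA 2.2. *One can compute in polynomial time a half-integral optimal solution $\delta$ of* [CH-LP] *such that every optimal schedule puts $u$ before $v$ whenever $\delta_{uv}=1$.*

PROOF. For each variable, find an optimal solution that maximizes it. Let $\delta^\circ$ be the average of these solutions. An entry of $\delta^\circ$ vanishes only if it vanishes in all optimal solutions. Obtain $\delta$ by changing every fractional entry of $\delta^\circ$ to $1/2$. By the entrywise rule, $\delta$ is feasible, and so is $\delta^\circ+\tau(\delta^\circ-\delta)$ for small $\tau>0$. Since $\delta^\circ$ is a strict convex combination of these two, $\delta$ is optimal.

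Let $\sigma$ be an optimal schedule. Obtain $\delta'$ from $\delta$ by changing to $1/2$ every integer entry that disagrees with $\sigma$. The entrywise rule shows that $\delta'$ is feasible, and
$$\delta\circ\sigma-\sigma=2(\delta-\delta').$$
Theorem 2.1 gives $g(\delta\circ\sigma)\le g(\sigma)$, so $\delta'$ is optimal. Hence $\delta'$ vanishes wherever $\delta$ does, and no entry was changed. □

**3. Orders of arbitrary fixed dimension.** A $k$-realizer places the jobs in $\mathbb R^k$, with coordinate $a$ strictly increasing along $L_a$. A *lower orthant* is a product of $k$ downward closed subsets of $\mathbb R$. Upper orthants are defined analogously.

Let $D$ be a lower orthant or the complement of an upper orthant. The *orthant order* $(a,D)$ puts $D$ before its complement and sorts each part by coordinate $a$. It induces a feasible schedule. There are at most $2k(n+1)^k$ such schedules, and $L_1,\dots,L_k$ are among them.

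**3.1. A structural result.** We first treat the limiting situation in which each coordinate order has saving exactly $1/k$.

LEMMA 3.1. *Let $k\ge3$, and let $x,y$ be independent random points of $[0,1]^k$ with laws $p$ and $w$. Suppose that almost surely $x_a\ne y_a$ for all $a$, and $y_a<x_a$ for exactly one $a$, called the color of $(x,y)$. If each color has probability $1/k$, then some orthant order puts $y$ before $x$ with probability greater than $1/k$.*

PROOF. Compared with sorting by coordinate $a$, the order $(a,D)$ *gains* the pairs with $y\in D$, $x\notin D$, and color other than $a$. It *loses* the pairs with $x\in D$, $y\notin D$, and color $a$. We need the gain to exceed the loss.

Define
$$f_a(z):=w\{y:y_a<z_a\},\qquad h_a(z):=p\{x:x_a>z_a\}.$$
Almost surely, $\sum_af_a(x)=\sum_ah_a(y)=1$. As for any left-continuous distribution function, $w\{f_a<\theta\}\ge\theta$ for all $\theta\le1$. The substitution $(x,y)\mapsto(\mathbf 1-y,\mathbf 1-x)$ preserves the hypotheses and the conclusion, and it exchanges the roles of $f$ and $h$. It is therefore enough to consider two cases.

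*Case 1: $M:=\operatorname{ess\,sup}f_a(x)<1$ for some $a$.* Put $\theta:=(1-M)/k$, $\xi:=\theta/(2k)$, and $H:=\{f_a>M-\xi\}$. Then $p(H)>0$. Almost every $x$ has $f_b(x)\ge\theta$ for some $b\ne a$. Hence there is a $b\ne a$ for which the upper orthant $U:=H\cap\{f_b\ge\theta\}$ satisfies $p(U)\ge p(H)/k$. Use the order $(a,\mathbb R^k\setminus U)$.

The pairs with $x\in U$ and $f_b(y)<\theta$ have color $b$ and are gained. So the gain is at least $p(U)\theta\ge2p(H)\xi$. A lost pair has $y\in H$ and $y_a<x_a$, and thus $x\in H$. For almost every $x\in H$, the measure of such $y$ is
$$f_a(x)-w(\mathbb R^k\setminus H)\le M-(M-\xi)=\xi.$$
So the loss is at most $p(H)\xi$.

*Case 2: every $f_a(x)$ and every $h_a(y)$ has essential supremum 1.* For $\theta>0$, let $s(\theta)>0$ be the least of the numbers $w\{h_b>1-\theta\}$ and $p\{f_b>1-\theta\}$, over all $b$. If $y_b<x_b$, then
$$f_b(x)<s(\theta)\ \Rightarrow\ h_b(y)>1-\theta,\qquad h_b(y)<s(\theta)\ \Rightarrow\ f_b(x)>1-\theta. \tag{2}$$
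Indeed, if $h_b(y)\le1-\theta$, then all of $\{h_b>1-\theta\}$ lies below $y$ in coordinate $b$, so $f_b(x)\ge s(\theta)$. The second implication is symmetric.

Fix $a$, and put $S_t:=\{z:z_a\le t\}$ and $t_0:=\operatorname{ess\,inf}x_a$. Since $\operatorname{ess\,sup}h_a(y)=1$, we have $f_a(x)>0$ almost surely. Therefore $p(S_t)$ and $w(S_t)$ are positive for $t>t_0$. Both tend to 0 as $t\downarrow t_0$. To see this, note that $\operatorname{ess\,inf}f_a(x)=0$, because $\operatorname{ess\,sup}f_b(x)=1$ for $b\neq a$. Thus $x_a$ has no atom at $t_0$. It follows that $f_a(x)\ge w(S_{t_0})$ almost surely, so $w(S_{t_0})=0$.

Since $p\{f_a>3/4\}>0$, there is a $\tau$ with $w(S_\tau)>3/4$ and $\beta:=1-p(S_\tau)>0$. Put $s_1:=s(\beta)$ and $s_2:=s(s_1)$. Choose $t'>t_0$ with $p(S_{t'})<s_2$. Then choose $t>t_0$ so close to $t_0$ that $S:=S_t$ satisfies
$$w(S)<w(S_{t'}),\qquad p(S)\le0.05,\qquad w(S)\le0.05.$$
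Let $C:=S_\tau\setminus S$, so that $w(C)>0.7$.

We claim that almost every $x\in S$ has one and the same color $b\ne a$ with almost all $y\in C$. First take a typical $y\in S_{t'}\setminus S$, and let $b$ be the color of $(x,y)$. Then $b\neq a$. Also $h_a(y)>1-s_2$, so $h_b(y)<s_2$, and (2) gives $f_b(x)>1-s_1$. Hence $f_c(x)<s_1$ for all $c\ne b$. By (2) again, any $y$ that has a color $c\notin\{a,b\}$ with $x$ satisfies $h_c(y)>1-\beta$. This fails for almost all $y\in C$, since there $h_a(y)\ge\beta$. Color $a$ is impossible for $x\in S$ and $y\in C$, so the claim follows.

Suppose first that $w(S)>0.6\,p(S)$. Each order $(b,S)$ with $b\ne a$ gains $w(S)(1-p(S))>0.57\,p(S)$. These $k-1\ge2$ orders lose disjoint sets of pairs, of total measure at most $p(S)$. One of them therefore loses at most $p(S)/2$, and we are done.

Otherwise use $(a,D)$ with the lower orthant
$$D:=\{z\in S_\tau:\ w\{y\in C:y_b\ge z_b\}>0\text{ for all }b\ne a\}.$$
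It contains almost every $y\in C$ and, by the claim, almost no $x\in S$. The gain is thus at least $p(S)w(C)>0.7\,p(S)$. A lost pair has $y\in S_\tau\setminus D$, so almost surely $y\in S$. The loss is at most $w(S)\le0.6\,p(S)$. □

PROPOSITION 3.1. *For every $k\ge3$ there is a $c>0$ with the following property. If an instance has a $k$-realizer, $p(N)=w(N)=1$, and $\sum_{i\preceq j}p_iw_j\le c$, then some orthant order has saving at least $1/k+c$.*

PROOF. Otherwise there is a counterexample for each $c=1/m$, $m\in\mathbb N$. Embed it in $[0,1]^k$ by giving job $u$ the $a$th coordinate
$$\tfrac12\,\mu(\{v: v=u\text{ or }v\text{ precedes }u\text{ in }L_a\}).$$
Regard $p$ and $w$ as probability measures on $[0,1]^k$, and pass to a subsequence along which both converge weakly.

In the $m$th instance, $\Pr[|x_a-y_a|<r]\le4r+1/m$. Indeed, the jobs that follow a given job within distance $r$ have $\mu$-mass at most $2r$, and the two sampled jobs coincide with probability at most $1/m$. Hence $x_a\ne y_a$ almost surely in the limit.

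The events $\{y_a<x_a\}$ therefore have null boundaries, so their probabilities and that of their union converge. Each has limiting probability at most $1/k$, since $L_a$ is an orthant order. Their union has limiting probability 1, since its complement corresponds to $i\preceq j$. So the limit satisfies the hypotheses of Lemma 3.1.

Take the orthant order given by that lemma. Move the endpoints of its orthant slightly, to values that are not atoms of the limiting marginals, while keeping the saving above $1/k$. The savings of this order on the finite instances then converge to a number greater than $1/k$. This is a contradiction. □

**3.2. The approximation algorithm.** On a normalized instance, we compute $\delta$ by Lemma 2.2 and round it by Lemma 2.1. We return the best among this schedule and all orthant orders.

THEOREM 3.1. *For every fixed $k\ge3$ there is a $c_k>0$ such that, given a $k$-realizer, a schedule of cost at most $(2-2/k-c_k)\,\mathrm{LP}$ can be computed in deterministic polynomial time.*

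PROOF. Take $c$ from Proposition 3.1, and recall that $\mathrm{LP}\ge1/2$. If $\sum_{i\preceq j}p_iw_j\le c$, then some orthant order has cost at most
$$1-1/k-c\le(2-2/k-2c)\,\mathrm{LP}.$$
Otherwise $g_{1/2}\le1-c$, and the rounded schedule has cost at most
$$\mathrm{LP}+\Big(\frac12-\frac1k\Big)g_{1/2}\le\Big(1+\Big(1-\frac2k\Big)(1-c)\Big)\mathrm{LP}.$$
Thus $c_k:=c/3$ suffices. □

**3.3. The integrality gap.** The improvement in Theorem 3.1 is necessarily of lower order.

THEOREM 3.2. *As $k\to\infty$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances of dimension at most $k$ is $2-(2+o(1))/k$.*

PROOF. Only the lower bound remains to be shown. Let $q$ be the largest prime with $2q^2+2\le k$, so that $k=(2+o(1))q^2$. Split the directions of the affine plane $\mathbb F_q^2$ into two halves. This gives two families $\mathcal L_1,\mathcal L_2$ of $q(q+1)/2$ lines each. Every point lies on a $1/q$ fraction of each family, and lines from different families meet exactly once.

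A job of class $r\in\{1,2\}$ is a line $\ell\in\mathcal L_r$ together with a labeling $\chi:\ell\to\{1,\dots,q^3\}$. A job of class 1 precedes a job of class 2 if their labels agree at their common point. Class 1 has weight zero and shares one unit of processing time equally. Class 2 has processing time zero and shares one unit of weight equally. By continuity, the zero processing times can be made positive afterwards.

For each point $z$, introduce two coordinates. They equal $(\chi(z),-\chi(z))$ for jobs whose line contains $z$. For the other jobs, both are $-\infty$ in class 1 and $+\infty$ in class 2. Two further coordinates put class 1 below class 2 and order each class in two opposite ways. The coordinatewise order is the precedence order, so the dimension is at most $2q^2+2$. Assigning $1/2$ to all incomparable pairs shows that $\mathrm{LP}\le(1+q^{-3})/2$.

Consider a prefix of any schedule. Let $A$ be the remaining processing time and $B$ the completed weight. Let $\alpha_z$ be the fraction of labels used at $z$ by unfinished jobs of class 1. Completed jobs of class 2 avoid these labels, so
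$$A\le\operatorname*{avg}_{\ell\in\mathcal L_1}\prod_{z\in\ell}\alpha_z,\qquad B\le\operatorname*{avg}_{\ell\in\mathcal L_2}\prod_{z\in\ell}(1-\alpha_z).$$
Call a line *heavy* if its product is at least $q^{-3}$. Call $z$ *red* if $\alpha_z>1/2$, and *blue* otherwise. Put $\Lambda:=\lceil3\log_2q\rceil$. A heavy line of $\mathcal L_1$ has at most $\Lambda$ blue points, and a heavy line of $\mathcal L_2$ has at most $\Lambda$ red points. For large $q$, there are three possibilities.

(i) *Some family has no heavy line.* Then $\min(A,B)\le q^{-3}$.

(ii) *Both families have heavy lines, and one has at most $\Lambda^5$.* Then $\min(A,B)=O(\Lambda^5/q^2)$. A random line of $\mathcal L_2$ meets a fixed heavy $\ell\in\mathcal L_1$ in a uniformly distributed point. Hence $B\le q^{-1}\sum_{z\in\ell}(1-\alpha_z)\le\Lambda/q$. Likewise, $A\le\Lambda/q$.

(iii) *Both families have more than $\Lambda^5$ heavy lines.* By symmetry, assume that at least half of the heavy pairs in $\mathcal L_1\times\mathcal L_2$ meet in blue points. Some heavy line of $\mathcal L_1$ then meets at least half of the heavy lines of $\mathcal L_2$ in its at most $\Lambda$ blue points. So we can fix $\Lambda+2$ heavy lines of $\mathcal L_2$ through one point $z$. They contain at most $\Lambda(\Lambda+2)$ red points.

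A heavy line of $\mathcal L_1$ that misses $z$ meets the fixed lines in distinct points, at least two of which are red. There are thus at most $\Lambda^2(\Lambda+2)^2\le\Lambda^5/2$ such lines. In particular, at least $\Lambda+2$ heavy lines of $\mathcal L_1$ contain $z$. The same argument now shows that at most $\Lambda^5/2$ heavy lines of $\mathcal L_2$ miss $z$. Therefore
$$A+B\le\frac{\alpha_z}q+\frac{1-\alpha_z}q+O(\Lambda^5/q^2)=\frac{1+o(1)}q.$$

These bounds confine $(A,B)$ to three downward closed subsets of $[0,1]^2$, of total area $(1+o(1))/(2q^2)$. The saving of a schedule is the area under the staircase of its points $(A,B)$. Hence $\mathrm{OPT}\ge1-(1+o(1))/(2q^2)$, and the result follows. □

**4. Three-dimensional precedence constraints.** In dimension three, we can approximately match the processing time and weight of any prefix of an optimal schedule. Knapsack-type subproblems of this kind were first used for scheduling by Woeginger [24]. We will combine them with Lemmas 2.1 and 2.2.

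**4.1. Separators and initial sets.** The first half of the next proof combines shallow cuttings with planar separators, a technique from computational geometry (see, e.g., [6]). The second half adapts Sinden's argument for string graphs [22].

LEMMA 4.1. *For every $\varepsilon\in(0,1)$ there is an $\eta>0$ with the following property. Let $X$ be an order of dimension at most three with $|X|\le m$ and $|{\uparrow}x|\le\eta m$ for all $x\in X$. Then one can delete at most $\varepsilon m$ elements so that each remaining component has at most $\varepsilon m$ elements. This takes deterministic polynomial time given a 3-realizer, and expected polynomial time otherwise.*

PROOF. Embed $X$ in $\mathbb R^3$ by means of a realizer. Let $c$ be a sufficiently large absolute constant.

*With a realizer.* Put $\kappa:=\lfloor\eta m\rfloor$. We will have $\eta\le\varepsilon$, so we may assume that $1\le\kappa<|X|$. The shallow cutting algorithm of Afshani and Tsakalidis [1] finds, in deterministic polynomial time, a set $V\subset\mathbb R^3$ of at most $c|X|/\kappa$ points with two properties. Each point of $V$ lies below at most $c\kappa$ elements of $X$. Each point that lies below at most $\kappa$ elements of $X$ lies above a point of $V$.

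In particular, $V(x):=\{v\in V:v\le x\}$ is nonempty for every $x\in X$. After lowering the points of $V$ slightly and discarding nonminimal ones, we may assume that $V$ is an antichain with distinct values in each coordinate.

Let $u\vee v$ denote the coordinatewise maximum. Join $u,v\in V$ by an edge if no third point of $V$ lies below $u\vee v$. Representing each edge by $u\vee v$ embeds the vertex–edge incidence order of this graph in $\mathbb R^3$. A graph whose incidence order has dimension at most three is planar (Schnyder [20]).

Each $V(x)$ induces a connected subgraph. Indeed, if $u,v\in V(x)$ are not adjacent, then some third point $z\in V$ satisfies $z\le u\vee v\le x$. Both $u\vee z$ and $z\vee v$ have a smaller coordinate sum than $u\vee v$, so induction applies.

For any $s\ge1$, the algorithm of Lipton and Tarjan [17] removes at most $c|V|/\sqrt s$ vertices of a planar graph and leaves components of at most $s$ vertices. Delete all elements of $X$ that lie above a removed vertex. There are at most $c^3m/\sqrt s$ of them.

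For a remaining $x$, the set $V(x)$ lies in one component of the remaining graph. Comparable elements determine the same component, because $x\le y$ implies $V(x)\subseteq V(y)$. Each remaining component of $X$ therefore has at most $sc\kappa$ elements. Take $s:=\lceil c^6/\varepsilon^2\rceil$ and $\eta\le\varepsilon/(sc)$.

*Without a realizer.* We use the embedding only in the analysis. Draw each comparability as a segment, and project along $(1,1,1)$. Suppose that the projections of the segments for $u\prec v$ and $u'\prec v'$ meet. Then these segments contain points $z$ and $z'$ that differ by a multiple of $(1,1,1)$. If, say, $z\le z'$, then $u\le z\le z'\le v'$. Consequently, two disjoint paths of the comparability graph with no edge between them have disjoint projections.

Let $K$ be the graph obtained from $K_5$ by subdividing each edge once. If the comparability graph had $K$ as an induced minor, we could route each edge of $K_5$ through its three branch sets. This would give a continuous map of $K_5$ to the plane in which vertex-disjoint edges have disjoint images. No such map exists, by the van Kampen–Flores theorem [19].

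Korhonen and Lokshtanov [15, Theorem 1.1] give a randomized polynomial-time algorithm for graphs that exclude a fixed induced minor. In a graph with $e$ edges, it finds $O(\sqrt e)$ vertices whose deletion leaves components with at most two thirds of the vertices each. Its output can be checked, so we may repeat it until it succeeds.

Apply this algorithm recursively to all components with more than $\varepsilon m$ elements. Each call deletes at most $c\sqrt\eta\,m$ elements, because $e\le\eta m^2$. There are at most $1/\varepsilon$ calls on each of at most $1+\log_{3/2}(1/\varepsilon)$ levels. For small $\eta$, at most $\varepsilon m$ elements are deleted in total. □

To reach the sparse situation of Lemma 4.1, we guess a few jobs with many successors. This step follows the method of Kleitman and Winston [13]; compare also the branching in [15].

LEMMA 4.2. *Fix $\varepsilon\in(0,1)$. Let $(N,\preceq)$ have dimension at most three, let $p(N),w(N)\le1$, and let $\preceq'$ be a given partial order containing $\preceq$. One can compute a list of polynomially many $\preceq$-initial sets such that:*

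(i) *for every $\preceq'$-initial set $I$, some listed $D$ has $p(D)\le p(I)+2\varepsilon$ and $w(D)\ge w(I)-\varepsilon$;*

(ii) *for every listed $D$, the sum of $p_uw_v$ over all $u\in D$ and $v\notin D$ with $v\prec'u$ is at most $\varepsilon$.*

*The running time is as in Lemma 4.1.*

PROOF. Let $\eta\le\varepsilon$ be a constant that Lemma 4.1 provides for $\varepsilon/6$. Write ${\uparrow}'$ for upward closure under $\preceq'$. For each $T\subseteq N$ with $|T|\le2/\eta$, define
$$B:=N\setminus{\uparrow}'T,\qquad A:=\{u\in B:\mu(B\cap{\uparrow}'u)>\eta\},\qquad U:=B\setminus A.$$
Both $A$ and $B$ are $\preceq'$-initial.

Put $r:=\lceil n/\eta\rceil$, and replace each job $u$ of $(U,\preceq)$ by a chain of $\lceil r\mu_u\rceil$ copies. The dimension remains at most three. There are at most $3r$ copies, and each lies below at most $r\eta+n\le2r\eta$ copies. Apply Lemma 4.1 with $m=3r$. It deletes at most $\varepsilon r/2$ copies and leaves components of at most that size.

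Let $Z$ be the set of jobs all of whose copies were deleted. Then $\mu(Z)\le\varepsilon$. The surviving copies of a component of $U\setminus Z$ lie in a single component, so its jobs have at most $\varepsilon r$ copies altogether. Each component of $U\setminus Z$ thus has $\mu$-mass at most $\varepsilon$.

Compute a Sidney decomposition of each component of $U\setminus Z$. Merge these sequences of blocks in order of nonincreasing ratio. For each union $J$ of a prefix of the merged sequence, list the downward closure $D$ of $A\cup J$ under $\preceq$. Since $J$ is initial in $U\setminus Z$,
$$A\cup J\subseteq D\subseteq A\cup J\cup Z\subseteq B.$$

In every pair counted in (ii), both jobs belong to $U$, because $A$ and $B$ are $\preceq'$-initial. The sum is therefore at most $\sum_{v\in U}w_v\,\mu(B\cap{\uparrow}'v)\le\eta$. This proves (ii).

For (i), start with $T=\varnothing$. As long as $A\not\subseteq I$, add a job of $A\setminus I$ to $T$ and recompute the sets. Each step preserves $I\subseteq B$ and decreases $\mu(B)$ by more than $\eta$. Hence one of the enumerated sets $T$ gives $A\subseteq I\subseteq B$.

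For this $T$, put $I':=I\cap(U\setminus Z)$, and let $J$ be the shortest prefix with $p(J)\ge p(I')$. Then $p(J)\le p(I')+\varepsilon$. If $J$ is empty, so is $I'$. Otherwise let $\lambda$ be the ratio of the last block of $J$. Summing over all blocks $S$ gives
$$w(I')-\lambda p(I')\le\sum_S(\rho(S)-\lambda)\,p(I'\cap S)\le w(J)-\lambda p(J).$$
In both cases $w(J)\ge w(I')$. Now (i) follows from $\mu(Z)\le\varepsilon$. □

From here on, $\varepsilon:=10^{-5}$.

**4.2. Instances with a realizer.** On a normalized instance, compute $\delta$ by Lemma 2.2. Let $\preceq'$ be the reflexive and transitive closure of $\{(u,v):\delta_{uv}=1\}$. This is a partial order, since every optimal schedule extends it. For each set $D$ listed by Lemma 4.2, obtain $\delta^D$ from $\delta$ by setting
$$\delta^D_{uv}:=1,\qquad\delta^D_{vu}:=0\qquad(u\in D,\ v\notin D).$$
This solution is feasible because $D$ is initial. Round each $\delta^D$ by Lemma 2.1, and return the best schedule.

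THEOREM 4.1. *The problem $1|\mathrm{prec}|\sum w_jC_j$ has a deterministic $40/33$-approximation algorithm for instances given with a 3-realizer.*

PROOF. Fix a listed set $D$, and write $P:=p(D)$ and $W:=w(D)$. The pairs separated by $D$ contribute to $g(\delta)$ the amount
$$g_\times=\frac{W(1-P)+P(1-W)}2+\sum_{u\in D,\ v\notin D}(w_up_v-p_uw_v)\Big(\delta_{uv}-\frac12\Big).$$
Let $K(u,v)$ be 1 if $u\in D$, $v\notin D$, and $\delta_{uv}=1$, and let it be 0 otherwise. Feasibility of $\delta$ makes $K$ order-reversing in $u$ and order-preserving in $v$. Two applications of (1) give
$$\sum_{u,v}w_up_vK(u,v)\le\sum_{u,v}p_up_vK(u,v)\le\sum_{u,v}p_uw_vK(u,v).$$
So the terms with $\delta_{uv}=1$ have a nonpositive sum. By Lemma 4.2(ii), the terms with $\delta_{uv}=0$ sum to at most $\varepsilon/2$.

By Lemma 2.1, the schedule obtained from $\delta^D$ therefore has saving at least
$$W(1-P)+\frac23\big(g(\delta)-g_\times\big)\ge\frac{2g(\delta)+\varphi(P,W)-\varepsilon}3,$$
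where $\varphi(P,W):=2W-P-PW$.

Fix an optimal schedule. Let $\gamma\ge0$ be the maximum of $\varphi(p(I),w(I))$ over its prefixes $I$, including the empty one. These prefixes are $\preceq'$-initial. On $[0,1]^2$, the function $\varphi$ decreases in $P$ and increases in $W$, with both slopes at most 2 in absolute value. By Lemma 4.2(i), some listed set has $\varphi\ge\gamma-6\varepsilon$. Since $g(\delta)\ge1-\mathrm{OPT}$, the returned schedule has cost at most
$$\frac{2\,\mathrm{OPT}+(1-\gamma)+7\varepsilon}3. \tag{3}$$

It remains to bound $1-\gamma$. Let $I_t$ be the set of jobs that the optimal schedule completes by time $t$. Then $w(I_t)\le p(I_t)\le t$, and the definition of $\gamma$ gives
$$w(I_t)\le\frac{\gamma+p(I_t)}{2-p(I_t)}\le\frac{\gamma+t}{2-t}.$$
Use the latter bound on $[1/18,17/18]$ and the former elsewhere. With $\ell:=\ln(35/19)$, we obtain
$$\mathrm{OPT}=\int_0^1(1-w(I_t))\,dt\ge1-\frac1{18}-\Big((2+\gamma)\ell-\frac89\Big)=\frac{11}6-2\ell-\gamma\ell.$$
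Since $\ell<0.6115<11/6-2\ell$, it follows that $\mathrm{OPT}\ge0.6115\,(1-\gamma)$. Together with (3) and $\mathrm{OPT}\ge1/2$, this bounds the approximation ratio by
$$\frac23+\frac1{3\cdot0.6115}+\frac{14\varepsilon}3<1.212<\frac{40}{33}.\qquad\square$$

**4.3. Instances without a realizer.** Lemma 2.1 is no longer available, so we make a second round of cuts instead. For a subset $S$ of a normalized instance, define
$$\Gamma(S):=\max\{w(I)\,p(S\setminus I): I\text{ initial in }S\}.$$
Lemma 4.2, applied to $S$ with $\preceq'$ equal to $\preceq$, finds an initial subset of value at least $\Gamma(S)-3\varepsilon$. We split $N$ in this way into $D$ and $N\setminus D$, and then split each of these two sets once more. The four parts are scheduled in order, each by an arbitrary linear extension.

THEOREM 4.2. *There is a randomized algorithm that, given only the jobs and a precedence order of dimension at most three, runs in expected polynomial time and always returns a schedule of cost at most $1.46\,\mathrm{OPT}$.*

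PROOF. In a normalized instance, the weight of any set is at most the processing time of its downward closure. By the max-flow min-cut theorem, there is a random pair $(i,j)$ with $i\preceq j$ such that $i$ has law $p$ and $j$ has law $w$.

Fix an optimal schedule. Let $s$ be a uniformly random time in the processing interval of $i$, and let $e:=C_j$. Then $s\le e$, and $s$ is uniform on $[0,1]$. Hence
$$\Delta:=\mathbb E[e-s]=\mathrm{OPT}-1/2.$$
For $S\subseteq N$, let $\Omega_S$ be the event that $i,j\in S$. Put $M_S:=\Pr[\Omega_S]$ and $\Delta_S:=\mathbb E[(e-s)\mathbf 1_{\Omega_S}]$. We claim that
$$\Gamma(S)\ln3\ge M_S^2/4-\Delta_S. \tag{4}$$

We may assume that $M_S>0$. Let $G(t):=\Pr[\Omega_S,\ s\le t]$ and $c(t):=\Pr[\Omega_S,\ s\le t<e]$. The jobs of $S$ completed by time $t$ have weight at least $G(t)-c(t)$. The other jobs of $S$ have processing time at least $M_S-G(t)$. Whenever $G(t)<M_S$, we thus have
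$$c(t)\ge G(t)-\frac{\Gamma(S)}{M_S-G(t)}.$$
Integrate against $dG$ over the range where $M_S/4\le G\le3M_S/4$. The right side gives $M_S^2/4-\Gamma(S)\ln3$. Since $G$ is 1-Lipschitz, the left side gives at most $\int_0^1c(t)\,dt=\Delta_S$. This proves (4).

Let $\Gamma_0:=w(D)\,p(N\setminus D)$ be the value of the first cut. By (4),
$$\Gamma_0\ge\frac{1/4-\Delta}{\ln3}-3\varepsilon.$$
Because $D$ is initial, $M_D=w(D)$ and $M_{N\setminus D}=p(N\setminus D)$. So $M_D^2+M_{N\setminus D}^2\ge2\Gamma_0$. Also $\Delta_D+\Delta_{N\setminus D}\le\Delta$. Using (4) and $\frac38\ln3<1$, we get
$$\Gamma(D)+\Gamma(N\setminus D)\ge\frac38\Big(\frac{\Gamma_0}2-\Delta\Big).$$

The three cuts separate disjoint sets of pairs. The saving of our schedule is therefore at least
$$\Gamma_0+\Gamma(D)+\Gamma(N\setminus D)-6\varepsilon\ \ge\ \frac{19}{16}\cdot\frac{1/4-\Delta}{\ln3}-\frac38\Delta-10\varepsilon\ \ge\ 0.27-1.46\,\Delta.$$
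The last step uses $1.0809<19/(16\ln3)<1.081$. The cost is thus at most $0.73+1.46\,\Delta=1.46\,\mathrm{OPT}$. □
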